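\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{Assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{The Minimax Exponent of Nonparametric Regression on Fractional Brownian Motion at Unobserved Poisson Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression theory for randomly sampled processes usually takes the sampling times as known, whereas an ice core or a sediment record supplies mainly their order. We study the model $Y_i=r(B_{\tau_i})+\epsilon_i$, $i\le N$. The path of the fractional Brownian motion $B$, of Hurst index $H\in(0,1)$, is observed, the errors are independent standard Gaussian variables, and the $\tau_i$ are the \emph{unobserved} points of an independent Poisson process of rate $N$. Over a H\"older ball of order $\gamma\in(0,1]$, we prove that the minimax mean squared error along the path is $N^{-\rho+o(1)}$, where
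\[
\rho=\min\Big\{\frac{2\gamma}{2\gamma+1},\ \frac{6\gamma H}{4\gamma H+H+2}\Big\}.
\]
The classical exponent is therefore attained without a single date exactly when $\gamma\ge(1-H)/H$. The upper bound is reached by an estimator that fits $r$ and the chronology together. The lower bound rests on a second moment estimate of directed polymer type.
\end{abstract}

\section{Introduction}

Kernel regression on a nonstationary fractional covariate is governed by local time \citep{wang2009}. \citet{roa2026} bring this theory to renewal sampling times. They study the mean square consistency of a weighted Nadaraya--Watson estimator whose covariate is a fractional Brownian motion (fBm), and they use it to regress temperature on carbon dioxide in the Vostok ice core. Their estimator needs the times twice: they give the weights, and they pair each response with a value of the covariate.

In such records the order of the samples is known, but their ages have to be inferred. The resulting errors attenuate the dependence between two series, and adjusting the ages to improve the fit can make unrelated series appear dependent \citep{haam2010}. Tests, similarity measures and Bayesian alignment methods have been designed for this situation \citep{haam2010,rehfeld2014,aquino2026}. We ask how accurately an unknown regression function can be recovered from an undated response and a dated covariate.

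Rates are known in neighbouring problems. \citet{kumar2015} estimates a bandlimited function of time from samples at unknown renewal points, with mean squared error $O(1/N)$, by treating the points as equally spaced. When even the order is lost, \citet{rigollet2019} obtain a logarithmic minimax rate for isotonic regression. To our knowledge, no minimax rate was available for a rough covariate and an unknown clock.

We determine the minimax exponent for Poisson times and white Gaussian errors, for every Hurst index $H\in(0,1)$ and every H\"older order $\gamma\in(0,1]$. The finest scale at which $r$ can be resolved is $h=N^{-\alpha}$, up to a factor $N^{o(1)}$, where
\begin{equation}\label{eq:alpha}
\alpha=\min\Big\{\frac1{2\gamma+1},\ \frac{3H}{4\gamma H+H+2}\Big\}.
\end{equation}
If $\gamma\ge(1-H)/H$, this is the exponent of \citet{stone1982}, and revealing every date would not improve it. This case includes Lipschitz functions whenever $H\ge1/2$. Below the threshold the exponent is strictly smaller. Even there, $h$ is much finer than the error $N^{-H/2}$ made in the covariate by replacing $\tau_i$ with $i/N$.

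The second exponent has a heuristic explanation. A component of $r$ of wavelength $h$ and amplitude $h^\gamma$ produces a signal that decorrelates in time $\delta=h^{1/H}$. If the clock is known only to a precision $w>\delta$, a fraction $\delta/w$ of the energy of this signal survives. Describing the clock to that precision takes $1/(Nw^2)$ parameters, and describing $r$ takes $1/h$. The balance $Nh^{2\gamma}\delta/w=1/h=1/(Nw^2)$ gives the second term of \eqref{eq:alpha}.

A proof must overcome two obstacles. First, clock errors smaller than $w$ act on all of $r$, and their effect can exceed the signal that we seek. We cancel them with test functions obtained from Radon's theorem. Second, a wrong function with a wrong chronology might fit the data. For the covariate $B_t=t$, a time shift can indeed be absorbed into $r$. We show that the returns of fBm to earlier levels prevent this.

Several ingredients are borrowed. The estimator is a minimum distance estimator in the manner of \citet{yatracos1985}, built from linear tests between convex hulls as in \citet{goldenshluger2015}. The lower bound combines Assouad's method \citep{tsybakov2009} with a count of the meetings of two independent clocks. That count is familiar from the detection of hidden paths \citep{arias2008} and from weakly disordered polymers \citep{alberts2014}. The link between polymers and the tracking of a random walk is developed by \citet{kim2024}.

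Section \ref{prelim} sets up the model and a decomposition of the covariate by scales. Section \ref{main} defines the estimator and states the theorem with its supporting propositions and lemmas. Section \ref{proofs} contains the proofs.

\section{Preliminaries}\label{prelim}

\subsection{The Model and Random Times}
Let $B$ be a standard fBm on $\R$ with Hurst index $H\in(0,1)$, let $0=\tau_0<\tau_1<\cdots$, and let
\[
Y_i=r(B_{\tau_i})+\epsilon_i,\qquad i=1,\dots,N.
\]
An estimator is a function of $Y=(Y_1,\dots,Y_N)$ and of the path of $B$. It has no access to the $\tau_i$. For a class $\Sigma$ of regression functions, the minimax risk is
\[
R_N=\inf_{\hat r}\sup_{r\in\Sigma}\ \E\int_0^1\big(\hat r(B_t)-r(B_t)\big)^2dt .
\]
By the occupation formula, the loss is the squared error integrated against the local time of $B$.

\subsection{The Covariate Structure}
We use the standard continuous wavelet representation of fBm. Let $W$ be a white noise on $\R\times(0,\infty)$, and let $\phi\ge0$ be a nonzero smooth function supported in $[-1/2,1/2]$. Put
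\[
G^D_t=\int_0^D\!\!\int_\R\lambda^{H-1}\phi\Big(\frac{t-x}{\lambda}\Big)W(dx,d\lambda).
\]
The limit of $G^D_t-G^D_0$ as $D\to\infty$ is Gaussian and $H$-self-similar, with stationary increments. After normalizing $\phi$, we may take it to be $B$. The following facts are read off the formula.
\begin{enumerate}
\item[(G1)] $G^D$ is stationary with variance $c_0D^{2H}$. Its correlation at lag $|t|\le D$ is nonnegative and differs from $1$ by a quantity comparable to $(|t|/D)^{2H}$. Its restrictions to sets at distance at least $D$ are independent.
\item[(G2)] Its spectral density is proportional to $\int_0^D\lambda^{2H}|\hat\phi(\lambda\omega)|^2d\lambda\ge c\min(D,1/|\omega|)^{2H+1}$.
\item[(G3)] The process $\bar B^D=B-G^D$ is a function of $G^D_0$ and of the noise at scales above $D$, so it is independent of $(G^D_t)_{t\ge D}$. It is smooth, and for $j\ge1$ its $j$th derivative is stationary with variance $c_jD^{2H-2j}$.
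\end{enumerate}
We also use Mehler's formula, in the following form.
\begin{enumerate}
\item[(G4)] Let $\Psi$ be bounded, and let $\zeta,\zeta'$ be jointly Gaussian standard vectors with cross-covariance $\varrho\,\mathrm{Id}$. Then $\Gamma(\varrho)=\mathrm{Cov}(\Psi(\zeta),\Psi(\zeta'))$ is a power series with nonnegative coefficients, and $\Gamma(0)=0$. In particular, $\Gamma$ is nondecreasing and convex on $[0,1]$.
\end{enumerate}

\subsection{Assumptions}

\begin{Assum}[Function Regularity]\label{as:r}
For some $\gamma\in(0,1]$, $\Sigma$ is the set of all $r:\R\to[-1,1]$ such that $|r(x)-r(y)|\le|x-y|^\gamma$ for all $x,y$.
\end{Assum}

\begin{Assum}[Times and Errors]\label{as:t}
The gaps $\tau_i-\tau_{i-1}$ are exponential with mean $1/N$, and the $\epsilon_i$ are standard Gaussian. These variables and $B$ are mutually independent.
\end{Assum}

With $\alpha$ as in \eqref{eq:alpha}, we write
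\[
s=\gamma H,\qquad h=N^{-\alpha},\qquad a=h^\gamma,\qquad\delta=h^{1/H},\qquad w_0=\max\big(\delta,\sqrt{h/N}\big).
\]
Fix a small $\eta>0$, and let $K$ be the power of two in $[N^\eta,2N^\eta)$. Throughout, $N$ is large, constants $c,C$ may depend on $H,\gamma,\eta$, and all estimates are uniform over $\Sigma$. The exponent in $K^{O(1)}$ is bounded by an absolute constant. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $A\lesssim A'$ when $A\le N^{o(1)}A'$ up to a negligible additive term.

Let $N^{-2}\le D\le1$ and $U_i=\tau_i-i/N$. Gaussian concentration, Bernstein's inequality and union bounds show that w.o.p., for times in $[-1,3]$,
\begin{align}
|B_t-B_{t'}|+|G^D_t-G^D_{t'}|&\le\Delta^H\log N &&\text{if } |t-t'|\le\Delta,\ \Delta\ge N^{-2},\label{eq:mod}\\
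|\partial^j\bar B^D_t|&\le D^{H-j}\log N &&\text{for } j=1,2,\label{eq:reg}\\
|U_i-U_{i'}|&\le N^{-1}\sqrt{m}\,\log N &&\text{if } i,i'\le N,\ |i-i'|\le m,\ m\ge\log^2N.\label{eq:clock}
\end{align}
We call $\bar B^D$ \emph{regular} if \eqref{eq:reg} holds. A function $k$ on an interval of length $T$ is \emph{flat} if $|k^{(j)}|\le CT^{H-j}$ for $j=0,1,2$. When $(T/D)^{1-H}\log N\le1$, a regular $\bar B^D$ is a constant plus a flat function on every subinterval of $[-1,3]$ of length $T$.

\section{Main Results}\label{main}

We begin with the estimator.

\paragraph{Blocks and cells.}
Let $p=\lceil2/\eta\rceil$, $n=2p+2$, $w_1=K^2w_0$ and $w_2=K^4w_0$. Let $\ell$, $T_1$, $T_2$ be the smallest numbers of the form $2^j/N$ with $\ell\ge h$ and $T_k\ge(6n+12)w_k$. For small $\eta$ we have $T_1\le T_2\le\ell$, by Lemma \ref{lem:scales} below. Cut $[0,T_2\lfloor1/T_2\rfloor]$ into consecutive \emph{blocks} $I_0,I_1,\dots$ of length $\ell$, the last one possibly shorter. For $k=1,2$, cut each block into \emph{$k$-cells} of length $T_k$. When a $k$-cell is fixed, we write it as $J=[t_J,t_J+T]$ and put $w=w_k$.

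\paragraph{Candidates.}
A \emph{chronology} assigns to each block a shift $\psi_j\in\Z/N$, with
\begin{equation}\label{eq:chron}
\psi_0=0,\qquad|\psi_i-\psi_j|\le2\sqrt{|i-j|\ell/N}\,\log N .
\end{equation}
A \emph{candidate} is a pair $\theta=(q,\psi)$, where $\psi$ is a chronology and $q$ lies in the finite set $\mathcal Q\subset\Sigma$ of Lemma \ref{lem:net}. There are at most $\exp(N^{o(1)}/h)$ candidates. Put $F_\theta(t)=q(B_{t+\psi_j})$ for $t\in I_j$.

\paragraph{Test functions.}
In a cell $J$, let $x_i=t_J+3iw$ for $1\le i\le n$, and $x_i=t_J+(3i+9)w$ for $n<i\le2n$. Let $\phi_w$ be $\phi(\cdot/w)$, normalized to have integral one. The class $\mathcal G_J$ consists of the compactly supported functions $g$ with
\begin{equation}\label{eq:g}
g'=\sum_{i=1}^{2n}\beta_i\,\phi_w(\cdot-x_i),\qquad\sum_i\beta_i=0,\qquad\sum_i|\beta_i|\le2 .
\end{equation}
They satisfy $|g|\le1$ and $|g^{(j)}|\le C_jw^{-j}$, and they vanish within $2w$ of the ends of $J$. Define
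\[
m_J(\theta,g)=\min_{|v|\le w/K}\int g(t)F_\theta(t+v)\,dt,\qquad
d_J(\theta,\theta')=\max_{g\in\mathcal G_J}\big[m_J(\theta,g)+m_J(\theta',-g)\big]\ge0 .
\]
Choose a maximizer $g_J=g_J^{\theta,\theta'}$ measurably, with $g_J^{\theta',\theta}=-g_J^{\theta,\theta'}$. Let $\mathcal D_k(\theta,\theta')^2$ be the sum of $d_J(\theta,\theta')^2$ over all $k$-cells. These objects depend on $B$ but not on $Y$.

\paragraph{The estimator.}
Put $S(g)=N^{-1}\sum_ig(i/N)Y_i$. With the convention $0/0=0$, let $\hat\theta=(\hat r,\hat\psi)$ minimize
\[
\mathrm{Cr}(\theta)=\max_{k=1,2}\ \max_{\theta'}\sum_{k\text{-cells }J}\frac{d_J(\theta,\theta')}{\mathcal D_k(\theta,\theta')}\Big[m_J\big(\theta,g_J^{\theta,\theta'}\big)-S\big(g_J^{\theta,\theta'}\big)\Big].
\]

\begin{thm}\label{thm:main}
Let $H\in(0,1)$, let Assumptions \ref{as:r} and \ref{as:t} hold, and let $\alpha$ be given by \eqref{eq:alpha}. Then $R_N=N^{-2\alpha\gamma+o(1)}$, that is,
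\[
\lim_{N\to\infty}\frac{\log(1/R_N)}{\log N}=
\begin{cases}
\dfrac{2\gamma}{2\gamma+1}&\text{if }\gamma\ge\dfrac{1-H}{H},\\[3mm]
\dfrac{6\gamma H}{4\gamma H+H+2}&\text{if }\gamma<\dfrac{1-H}{H}.
\end{cases}
\]
Moreover:
\begin{enumerate}
\item[(i)] There is an absolute constant $C_*$ such that, for every small $\eta>0$ and all large $N$, the risk of $\hat r$ is at most $N^{-2\alpha\gamma+C_*\eta}$, uniformly over $\Sigma$.
\item[(ii)] The lower bound remains valid if the estimator is also given a function of $(B,\tau,Y)$ that takes at most $\exp(N^\alpha)$ values. If $\gamma\ge(1-H)/H$, it remains valid when all the times are given.
\end{enumerate}
\end{thm}

By (ii), measuring $N^\alpha/\log^2N$ of the dates, each to precision $N^{-10}$, leaves the exponent unchanged.

The upper bound follows from three propositions. The first says that $\hat\theta$ is close to the truth in the sense of $\mathcal D_k$. Let $r_0\in\mathcal Q$ be the approximation of $r$ from Lemma \ref{lem:net}, and let $\psi^*_j$ be $U_{jN\ell}$ rounded to $\Z/N$. On the event $\mathcal E$ that \eqref{eq:clock} holds, $\theta_0=(r_0,\psi^*)$ is a candidate.

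\begin{prop}\label{prop:fit}
For $k=1,2$, we have $\E\big[\one_{\mathcal E}\,\mathcal D_k(\theta_0,\hat\theta)^2\big]\lesssim K^4\delta a^2$.
\end{prop}

The second turns this into closeness in $L^2$, up to a time shift in each block.

\begin{prop}\label{prop:sep}
W.o.p., all candidates $\theta=(q,\psi)$ and $\theta'=(q',\psi')$ satisfy
\[
\sum_j\int_{I_j+\psi'_j}\big(q(B_{t+u_j})-q'(B_t)\big)^2dt\lesssim\frac{\mathcal D_1(\theta,\theta')^2+\mathcal D_2(\theta,\theta')^2}{\delta}+K^{O(1)}a^2,
\]
where $u_j=(\psi_j-\psi'_j)\one\{|\psi_j-\psi'_j|>Kw_1\}$.
\end{prop}

The third allows the shifts to be removed.

\begin{prop}\label{prop:shift}
Fix $r_0\in\Sigma$ and let $f(t)=r_0(B_t)$. W.o.p.,
\[
\int_I\big(f(t+u')-q(B_t)\big)^2dt\lesssim\int_I\big(f(t+u)-q(B_t)\big)^2dt+|u-u'|^{1+2s}
\]
for all $q\in\Sigma$, all $u,u'\in\Z/N$ with $u'$ between $0$ and $u$, and all intervals $I$ with endpoints in $\Z/N$ such that $I\cup(I+u)\subset[0,2]$.
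\end{prop}

For the lower bound, let $h_1=h/K$ and $a_1=c(h/K^2)^\gamma$. Let $\chi$ be smooth, supported in $(0,1)$ and equal to $\pi$ on $[1/3,2/3]$. Take independent uniform bits $\sigma_k\in\{0,1\}$, $0\le k<\lfloor1/h_1\rfloor$, and set
\begin{equation}\label{eq:prior}
r_\sigma(x)=a_1\cos\Big(\frac{Kx}{h_1}+\sum_k\sigma_k\,\chi\Big(\frac{x}{h_1}-k\Big)\Big).
\end{equation}
For small $c$, every $r_\sigma$ lies in $\Sigma$.

\begin{prop}\label{prop:info}
When $r=r_\sigma$, the mutual information satisfies $I(\sigma;Y\mid B)\le C/h$.
\end{prop}

The proofs use four lemmas. The first three are elementary.

\begin{lem}\label{lem:scales}
We have $w_0=\delta$ if $s\ge1-H$, and $w_0=\sqrt{h/N}$ otherwise. In both cases $\delta\ge N^{-3/2}$, $N^{c-1}\le w_0\le h^{1+c}$ for some $c=c(H,\gamma)>0$, and
\[
\frac{w_0}{Nh}=\delta a^2,\qquad\frac{w_0^{1+2s}}{h}\le a^2,\qquad N^{-1/2-s}\le a^2 .
\]
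\end{lem}

\begin{lem}\label{lem:net}
There is a set $\mathcal Q\subset\Sigma$ with $\log|\mathcal Q|\lesssim1/h$ such that every $r\in\Sigma$ has an $r_0\in\mathcal Q$ with
\[
|r(x)-r_0(x)|\le3a\quad\text{and}\quad|\E(r-r_0)(x+G^\delta_0)|\le N^{-10}\qquad\text{for }|x|\le\log^2N .
\]
\end{lem}

\begin{lem}\label{lem:tools}
(a) Let $k$ be a deterministic flat function on an interval $J$ of length $T\le CD$. Let $\Psi$ be a measurable functional of paths on $J$, with values in $[0,1]$. Then $\E\Psi(G^D+k)\lesssim\E\Psi(G^D)$, and conversely.

(b) Suppose that the pairs $(X_i,Z_i)\in[0,1]^2$ can be split into $d$ classes, each made of independent pairs. With probability at least $1-2e^{-z}$,
\[
\sum Z_i\le2\sum\E Z_i+dz\qquad\text{and}\qquad\sum\E X_i\le2\sum X_i+2dz .
\]
\end{lem}

The last lemma is the core of the upper bound. It shows that, in spite of the unresolved clock errors, a cell retains a fraction $\delta/w$ of the energy of the difference between two candidates.

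\begin{lem}\label{lem:local}
Let $J$ be a cell, $q,q'\in\Sigma$ and $y,y'\in\R$. Let $G=G^w$, and let $G'$ be an independent copy. Define $d_J$ as above, with $(F_\theta(t),F_{\theta'}(t))$ replaced by one of the following pairs, and define $\Phi$ accordingly:
\begin{align*}
&\text{(near)}&&\big(q(y+G_{t+u}),\,q'(y+G_t)\big)\text{ with }|u|\le w/K,&&\Phi_t=q(y+G_t)-q'(y+G_t);\\
&\text{(far)}&&\big(q(y+G_t),\,q'(y'+G'_t)\big),&&\Phi_t=q(y+G_t)-q'(y'+G'_t).
\end{align*}
In both cases,
\[
\min\big(\E\Phi_0^2,\,w^{2s}\big)\lesssim a^2+\E\min\Big(\frac{d_J^2}{\delta w},\,w^{2s}\Big).
\]
\end{lem}

\section{Proofs of the Lemmas, the Propositions and the Main Theorem}\label{proofs}

\subsection*{Proof of Lemma \ref{lem:scales}}
\begin{proof}
The first term in \eqref{eq:alpha} is the minimum exactly when $s\ge1-H$. In that case $N=h^{-2\gamma-1}$, so $\sqrt{h/N}=h^{\gamma+1}\le\delta$. The identity follows, and $\delta^{1+2s}=\delta a^2\le ha^2$.

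If $s<1-H$, then $N^3h^{4\gamma+1+2/H}=1$. This gives $\sqrt{h/N}=h^{(2s+2H+1)/(3H)}\ge\delta$, and the identity again. The first inequality reads $(1+2s)(2s+2H+1)\ge3H+6s$, that is,
\[
1-H+4s^2+2s(2H-1)\ge0 .
\]
This is clear for $H\ge1/2$. For $H<1/2$, the left side exceeds $\frac12+4s^2-2s>0$.

In both cases $2\alpha\gamma\le3s/(2s+1)\le\frac12+s$, which is the last inequality. The remaining bounds follow from $\alpha<1$, $\alpha<3H/2$ and the two expressions for $w_0$ as a power of $h$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:net}}
\begin{proof}
The function $x\mapsto\E\,r(hx+G_0^\delta)$ is the convolution of a function bounded by $1$ with a fixed Gaussian density. Its $j$th Taylor coefficient at any point is therefore at most $C^j/\sqrt{j!}$ in modulus. At each integer $|x|\le1+h^{-1}\log^2N$, record $r(hx)$ to precision $a$, and record the coefficients of order $j\le\log^2N$ to precision $N^{-11}$. Keep one function for each record that occurs.
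\end{proof}

\subsection*{Proof of Lemma \ref{lem:tools}}
\begin{proof}
(a) Extend $k$ to a flat function on an interval of length $3T$, vanishing near its ends. By (G2), its squared Cameron--Martin norm is at most
\[
CT^{-2H-1}\int|\hat k(\omega)|^2(1+T^4\omega^4)\,d\omega\le C.
\]
The log-likelihood ratio of $G^D+k$ against $G^D$ is thus Gaussian with bounded mean and variance under either law. Its modulus is at most $(\log N)^{2/3}$ w.o.p.

(b) On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. H\"older's inequality over the classes gives $\E\exp\big(\sum(Z_i-2\E Z_i)/d\big)\le1$ and $\E\exp\big(\sum(\frac12\E X_i-X_i)/d\big)\le1$. Apply Markov's inequality.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:local}}
\begin{proof}
Write $\Phi=F_1-F_2$, where $F_1(t)=q(y+G_t)$.

\emph{I. A test function that ignores small shifts.}
For $i\le2n$, let $\mathbf v_i\in\R^{2p}$ have the coordinates $\int\phi_w^{(j)}(t-x_i)F_l(t)\,dt$, for $0\le j<p$ and $l=1,2$. By (G1), these vectors are independent and identically distributed. Let $\mathcal R$ be the event that the convex hulls of $\{\mathbf v_i:i\le n\}$ and $\{\mathbf v_i:i>n\}$ meet.

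By Radon's theorem, any $2p+2$ points of $\R^{2p}$ can be split into two sets whose convex hulls meet. Hence some partition of $\{1,\dots,2n\}$ into two halves has this property, and exchangeability gives $\PP(\mathcal R)\ge\binom{2n}{n}^{-1}$.

On $\mathcal R$, choose $\beta$ as a measurable function of the $\mathbf v_i$, so that $\sum\beta_i\mathbf v_i=0$ and both $(\beta_i)_{i\le n}$ and $(-\beta_i)_{i>n}$ are probability vectors. The function $g$ of \eqref{eq:g} then takes values in $[0,1]$ and equals $1$ on $J^\circ=[x_n+3w,x_n+9w]$. It also satisfies $\int g^{(j)}F_l=0$ for $1\le j\le p$. Taylor's formula for $g(t-v)$ gives
\[
\Big|\int g(t)\big(F_l(t+v)-F_l(t)\big)dt\Big|\le CwK^{-p-1}\le N^{-2},\qquad|v|\le2w/K .
\]
Testing with $\pm g$, we get $d_J\ge|V|-2N^{-2}$ on $\mathcal R$, where $V=\int g\Phi$. Lemma \ref{lem:scales} gives $\delta wa^2\ge N^{-2}$. It therefore suffices to prove
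\begin{equation}\label{eq:goal}
\min(\E\Phi_0^2,w^{2s})\lesssim a^2+\mathsf M,\qquad\text{where }\ \mathsf M=\E\Big[\one_{\mathcal R}\min\Big(\frac{V^2}{\delta w},w^{2s}\Big)\Big].
\end{equation}

\emph{II. The variance of $\Phi_0$.}
The variable $\Phi_0$ is a function of one or two independent Gaussian variables. Let $\Gamma$ be the corresponding function in (G4).

Fix $\Delta=2^{-j}w\ge\delta$ with $j\ge0$. Choose $w/\Delta$ boxes $[z_i,z_i+2\Delta]\times(0,\Delta]$ whose zones of influence $[z_i-\Delta/2,z_i+5\Delta/2]$ are disjoint subsets of $J^\circ$. Resample the white noise in these boxes (both noises in the far case), and mark the new objects with a star. This changes neither $\mathcal R$ nor $g$. On $\mathcal R$,
\[
V-V^*=\Xi:=\sum_i\xi_i,
\]
where $\xi_i$ is the integral of $\Phi-\Phi^*$ over the $i$th zone. The variable $\Xi$ is independent of $\mathcal R$. With $L=\delta w^{1+2s}$, it follows that
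\begin{equation}\label{eq:sym}
\PP(\mathcal R)\,\E\min(\Xi^2,L)\le4\delta w\,\mathsf M .
\end{equation}

Exchanging the two noises in the $i$th box changes the sign of $\xi_i$ and leaves the other terms unchanged. Hence $\E\Xi^2=\sum\E\xi_i^2$ and $\E\Xi^4\le3\E(\sum\xi_i^2)^2$. By \eqref{eq:mod}, w.o.p.\ $\sum\xi_i^2\le Cw\Delta^{1+2s}\log^2N$. Therefore $\E\Xi^4\lesssim(\Delta/\delta)L\,\E\Xi^2$. The Cauchy--Schwarz inequality gives
\[
(\E\Xi^2)^2\le\E\min(\Xi^2,L)\,\big(\E\Xi^2+\E\Xi^4/L\big),
\]
and with \eqref{eq:sym} we obtain
\begin{equation}\label{eq:Xi}
\E\Xi^2\lesssim(\Delta/\delta)\,\E\min(\Xi^2,L)\lesssim\Delta w\,\mathsf M .
\end{equation}

We now bound $\E\Xi^2$ from below. Let $\varrho$ and $\varrho^*$ be the correlations of $G_t$ with $G_{t'}$ and with $G^*_{t'}$. Then
\[
\E\xi_i^2=2\iint\big[\Gamma(\varrho)-\Gamma(\varrho^*)\big]\,dt\,dt',
\]
both variables running over the $i$th zone. Since $\phi\ge0$, we have $0\le\varrho^*\le\varrho$, so the integrand is nonnegative. If $t,t'\in[z_i+\Delta/2,z_i+3\Delta/2]$, all scales below $\Delta$ have been resampled, and $\varrho^*\le1-(\Delta/w)^{2H}$. If $|t-t'|\le c\Delta$, then $\varrho\ge1-(\Delta/2w)^{2H}$. Thus $\E\Xi^2\ge c\,w\Delta\,e_\Delta$, where
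\[
e_\Delta=\Gamma\big(1-(\Delta/2w)^{2H}\big)-\Gamma\big(1-(\Delta/w)^{2H}\big).
\]
By \eqref{eq:Xi}, $e_\Delta\lesssim\mathsf M$. The $O(\log N)$ numbers $e_\Delta$ telescope to at least $\Gamma(1-(\delta/w)^{2H})$. By the H\"older condition, this differs from $\Gamma(1)$ by at most $C\delta^{2s}=Ca^2$. Hence
\[
\mathrm{Var}\,\Phi_0=\Gamma(1)\lesssim a^2+\mathsf M .
\]

\emph{III. The mean of $\Phi_0$.}
Let $\mu=\E\Phi_0$. On $\mathcal R$ we have $|V|\ge w|\mu|-\int_J|\Phi-\mu|$. By Markov's inequality, the last integral is at most $Cw\sqrt{\Gamma(1)}$ outside an event of probability $\PP(\mathcal R)/2$. So either $\mu^2\le C\,\Gamma(1)$, or $|V|\ge w|\mu|/2$ on a subset of $\mathcal R$ of probability at least $c$. In the second case $\mathsf M\ge c\min(\mu^2,w^{2s})$, because $w\ge\delta$. Together with Part II, this proves \eqref{eq:goal}.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:fit}}
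\begin{proof}
Adding the sums attached to $(\theta,\theta')$ and $(\theta',\theta)$ gives $\mathcal D_k(\theta,\theta')\le\mathrm{Cr}(\theta)+\mathrm{Cr}(\theta')$. Hence $\mathcal D_k(\theta_0,\hat\theta)\le2\,\mathrm{Cr}(\theta_0)$ on $\mathcal E$. Since $\mathcal D_k$ is bounded, negligible events may be discarded.

For a cell $J\subset I_j$, let $U_J=U_{Nt_J}$. On $\mathcal E$ we have $|U_J-\psi_j^*|\le w_1/K$. Consequently $m_J(\theta_0,g)-S(g)\le A_J+\zeta_J(g)$, where $e=r_0-r$ and
\[
A_J=\sup_{g\in\mathcal G_J}\Big|\int g(t)\,e(B_{t+U_J})\,dt\Big|,\qquad\zeta_J(g)=\int g(t)\,r(B_{t+U_J})\,dt-S(g).
\]

\emph{I. The approximation term.}
If $t\ge0$ and $t+\delta\le t'\le2$, then $G^\delta_{t'}$ is independent of $(B_t,\bar B^\delta_{t'})$, and Lemma \ref{lem:net} gives $|\E\,e(B_t)e(B_{t'})|\le3N^{-10}$. For closer times the bound is $Ca^2$. The integral of $e(B_t)$ over a subinterval of $[0,2]$ of length at most $T$ therefore has second moment at most $Cw\delta a^2$.

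Integration by parts gives
\[
A_J\le\frac Cw\int_J\Big|\int_{t_J}^te(B_{v+U_J})\,dv\Big|\,dt .
\]
As the clock is independent of $B$, we get $\E[\one_{\mathcal E}\sum_JA_J^2]\le C\delta a^2$. The squares of the weights $d_J/\mathcal D_k$ sum to at most one, so this bounds the second moment of the contribution of the $A_J$ to $\mathrm{Cr}(\theta_0)$.

\emph{II. The stochastic term.}
Condition on $B$ and on the times and errors of index at most $Nt_J$. Let $P_t$ be Poisson with mean $Nt$. The conditional mean of $S(g)$ is
\[
\int_0^\infty r(B_{t_J+U_J+t})\ \E\,g\Big(t_J+\frac{P_t+1}{N}\Big)\,dt .
\]
For $t\le2T$, a second order expansion shows that the inner expectation is $g(t_J+t)+O(1/(Nw))$. The range $t>2T$ contributes a negligible amount. So $\zeta_J(g)$ has conditional mean $O(1/N)$.

Moreover, outside an event of negligible conditional probability,
\begin{equation}\label{eq:zeta}
\sup_{g\in\mathcal G_J}|\zeta_J(g)|\le C\sqrt{w/N}\,\log N .
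\end{equation}
Indeed, $\mathcal G_J$ is the convex hull of a bounded number of functions, so it suffices to consider one $g$. The part of $S(g)$ due to the errors is Gaussian with variance at most $T/N$. In the other part, \eqref{eq:clock} within $J$ allows us to replace $g(i/N)$ by $g(\tau_i-U_J)$ at a cost $C\sqrt{w/N}\log N$. What remains of $\zeta_J(g)$ is a compensated Poisson sum with jumps at most $1/N$ and variance at most $T/N$, and Bernstein's inequality applies.

Replace $\zeta_J$ by zero when \eqref{eq:zeta} fails, which changes its conditional mean negligibly. Given $B$, the weights and test functions of each pair of candidates are deterministic. Azuma's inequality and a union bound over the pairs show that, w.o.p.,
\[
\max_{\theta,\theta'}\sum_J\frac{d_J}{\mathcal D_k}\,\zeta_J(g_J)\lesssim\sqrt{\frac{w}{Nh}}+\frac1{N\sqrt w}.
\]
The second term is at most the first, since $Nw^2\ge h$. Finally, $w/(Nh)\le K^4\delta a^2$ by Lemma \ref{lem:scales}.
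\end{proof}

\subsection*{Proof of Proposition \ref{prop:sep}}
\begin{proof}
Fix two candidates, and put $\Phi_t=q(B_{t+\psi'_j+u_j})-q'(B_{t+\psi'_j})$ for $t\in I_j$. We use the $1$-cells of the blocks with $u_j\ne0$, where $|u_j|>Kw_1$. We use the $2$-cells of the other blocks, where $|\psi_j-\psi'_j|\le w_2/K$. The two families are treated separately. They correspond to the far and the near case of Lemma \ref{lem:local}.

The \emph{images} of a cell $J\subset I_j$ are $J+\psi'_j$ and $J+\psi'_j+u_j$. The variables
\[
X_J=\min\Big(\frac{d_J^2}{\delta w^{1+2s}},1\Big),\qquad Z_J=\frac1T\int_J\min\Big(\frac{\Phi_t^2}{w^{2s}},1\Big)dt
\]
depend only on the path on the images. Let $D=K^{1/2}w$. Condition on a regular $\bar B^D$, and write $\bar\E$ for the conditional expectation. Set aside the $O(K)$ cells that have an image meeting $[0,D]$. On the images of the remaining cells, $G^D$ keeps its unconditional law. In the far case, the two images of a cell are more than $D$ apart.

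\emph{I. Comparison of means.}
We claim that
\begin{equation}\label{eq:means}
\bar\E Z_J\lesssim a^2w^{-2s}+\bar\E X_J .
\end{equation}
Write $G^D=M+G^w$, where $M$ collects the scales in $(w,D]$. Let $t_0$ be the left end of an image, and let $y=\bar B^D_{t_0}+M_{t_0}$. For $j=1,2$,
\[
|\mathrm{Cov}(\partial^jM_t,M_{t_0})|\le C\int_w^D\lambda^{2H-1-j}d\lambda\le CK^{-c}D^Hw^{H-j}.
\]
W.o.p.\ $|M_{t_0}|\le D^H\log N$, and then the conditional mean of $M-M_{t_0}$ given $M_{t_0}$ is flat on the image. The residual is independent of $M_{t_0}$. By Jensen's inequality, the expected supremum of its $j$th derivative on the image is at most $\E\sup|\partial^jM|\le Cw^{H-j}$. Thus, given $y$, the function $\bar B^D+M-y$ is flat on the image with probability at least $1/2$. In the far case, this happens independently on the two images.

On this event, Lemma \ref{lem:tools}(a) for $G^w$ allows us to replace $B$ by $y+G^w$ on each image. This is the setting of Lemma \ref{lem:local}, and $\Phi_{t_J}$ is unchanged. Hence
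\[
\bar\E\big[\min(\Phi_{t_J}^2w^{-2s},1)\mid M\big]\lesssim a^2w^{-2s}+\bar\E[X_J\mid M]
\]
on the event. The left side depends only on the levels $y$. Given these, the event has probability at least $1/4$, except for a negligible set of levels. Averaging over $M$ gives \eqref{eq:means} with $\min(\Phi_{t_J}^2w^{-2s},1)$ in place of $Z_J$.

For any other $t\in J$, the conditional law of $\Phi_t$ is obtained from that of $\Phi_{t_J}$ by shifting $G^D$ on each image by a constant of size at most $T^H$. Lemma \ref{lem:tools}(a) for $G^D$ now yields \eqref{eq:means}.

\emph{II. Concentration.}
By \eqref{eq:chron}, the left ends of consecutive cells, once shifted by a chronology, increase by at least $T/2$. Each image is therefore within distance $D$ of at most $CK$ others. So the pairs $(X_J,Z_J)$ split into $CK$ conditionally independent classes. Apply Lemma \ref{lem:tools}(b) with $z=N^{o(1)}/h$ large enough for a union bound over all pairs of candidates. W.o.p., for all pairs, and now including the cells set aside,
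\[
\sum_JZ_J\lesssim\sum_JX_J+\frac{a^2}{w^{1+2s}}+\frac Kh .
\]
Multiplying by $Tw^{2s}$ and using Lemma \ref{lem:scales}, we get
\[
\sum_J\int_J\min(\Phi_t^2,w^{2s})\,dt\lesssim\frac{\mathcal D_k^2}{\delta}+K^{O(1)}a^2 .
\]

\emph{III. Removal of the truncation.}
If $\max_J|\Phi|\le w^s\log^2N$, then $\Phi^2\lesssim\min(\Phi^2,w^{2s})$ on $J$. Otherwise, by \eqref{eq:mod}, all the differences $F_\theta(t)-F_{\theta'}(t')$ with $t,t'\in J$ have the same sign and modulus at least $\frac12\max_J|\Phi|$. A test function of constant sign with $|\int g|\ge w$ then gives $d_J\ge\frac w2\max_J|\Phi|$. Hence $\int_J\Phi^2\le Cd_J^2/w\le Cd_J^2/\delta$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:shift}}
\begin{proof}
There are polynomially many triples $(I,u,u')$, so we fix one, with $v=u'-u\ne0$. Let $\Lambda=\lceil(\log N)^{2/(1-H)}\rceil$, $D=|v|/\Lambda$ and $\Delta=D/\Lambda$. Cut $I$ into intervals $J$ of length $\Delta$ and a shorter remainder. Put
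\[
X_J=\inf_{q\in\Sigma}\int_J\big(f(t+u)-q(B_t)\big)^2dt,\qquad Z_J=\int_J\big(f(t+u+v/\Lambda^2)-f(t+u)\big)^2dt .
\]
Let $J'$ be the $\Delta$-neighbourhood of $J+u$. Condition on a regular $\bar B^D$, and set aside the $O(\Lambda)$ intervals for which $J$ or $J'$ meets $(-\infty,D]$. For the others, the paths on $J$ and on $J'$ are conditionally independent, since $|u|\ge|v|=\Lambda D$.

\emph{I. Elimination of $q$.}
Let $\mu_1,\mu_3$ be the occupation measures of $B$ on the first and last thirds of $J$, and let $\mathfrak m$ be the total mass of $\mu_1\wedge\mu_3$. Disintegrate Lebesgue measure on each third over the value of $B$, and integrate the product of the two kernels against $\mu_1\wedge\mu_3$. This gives a measure $\Pi$ of mass $\mathfrak m$, carried by the pairs $(t,t^*)$ with $B_t=B_{t^*}$. Its marginals are dominated by Lebesgue measure on the two thirds. Since $q(B_t)=q(B_{t^*})$ for every $q$,
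\begin{equation}\label{eq:pairs}
2X_J\ge\int\big(f(t+u)-f(t^*+u)\big)^2\,\Pi(dt,dt^*).
\end{equation}

The variable $\mathfrak m$ depends only on the increments of $B$ on $J$, so $\E\mathfrak m=c_H\Delta$ by self-similarity. The measures $\mu_1,\mu_3$ have square integrable densities $L_1,L_3$ \citep{geman1980}, and Plancherel's formula gives
\[
\E\int L_1L_3=(2\pi)^{-1/2}\iint|t-t^*|^{-H}dt\,dt^*>0 .
\]
Hence $c_H>0$. By Lemma \ref{lem:tools}(a), the conditional means of $\mathfrak m$ given any two regular paths $\bar B^D$ are comparable in the sense of $\lesssim$. Therefore $\Delta\lesssim\bar\E\mathfrak m$.

Next, Lemma \ref{lem:tools}(a) on $J'$ compares $\bar\E(f(t+u)-f(t^*+u))^2$ with $2(\Gamma(1)-\Gamma(\varrho))$. Here $\Gamma$ is attached by (G4) to $r_0(y+G_0^D)$, with $y$ the value of $\bar B^D$ at the left end of $J'$, and $\varrho$ is the correlation of $G^D$ at lag $t-t^*$. The function $x\mapsto\Gamma(1)-\Gamma(1-x)$ is concave, nondecreasing and zero at the origin. By (G1), the values for all lags in $[\Delta/3,\Delta]$ are therefore comparable. Taking expectations in \eqref{eq:pairs} and using the conditional independence, we get $\bar\E Z_J\lesssim\bar\E X_J$.

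\emph{II. Summation.}
Conditionally w.o.p., all the $X_J$ and $Z_J$ are at most $b=C\Delta^{1+2s}\log^2N$; for $X_J$, take $q$ constant. The pairs split into $C\Lambda$ conditionally independent classes. Apply Lemma \ref{lem:tools}(b) to $\min(X_J/b,1)$ and $\min(Z_J/b,1)$ with $z=\log^2N$, and use \eqref{eq:mod} for the intervals set aside. W.o.p.,
\[
\sum_JZ_J\lesssim\sum_JX_J+\Delta^{1+2s}.
\]
The increment $f(t+u')-f(t+u)$ is a sum of $\Lambda^2$ increments of lag $v/\Lambda^2$. Their starting points lie in $\bigcup_J(J+u)$, apart from a set of length at most $2|v|$, on which we use \eqref{eq:mod}. Hence
\[
\int_I\big(f(t+u')-f(t+u)\big)^2dt\le\Lambda^4\Big(\sum_JZ_J+2|v|\Delta^{2s}\log^2N\Big)\lesssim\sum_JX_J+|v|^{1+2s}.
\]
For every $q\in\Sigma$ we have $\sum_JX_J\le\int_I(f(t+u)-q(B_t))^2dt$. The triangle inequality concludes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:info}}
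\begin{proof}
If $s\ge1-H$, comparison with pure noise gives
\begin{equation}\label{eq:easy}
I(\sigma;Y,\tau\mid B)\le Na_1^2/2\le1/h .
\end{equation}
Assume now that $s<1-H$. Put $\delta_1=h_1^{1/H}$, $G=G^{\delta_1}$, $b=N\delta_1$ and $m=\lceil Nh\rceil$.

\emph{I. The reference law.}
Let $\nu$ be the law of $a_1\cos U$, with $U$ uniform on $[0,2\pi]$. Uniformly in $y$ and $\sigma$, the law of $r_\sigma(y+G_0)$ is at negligible total variation distance from $\nu$. Indeed, the phase in \eqref{eq:prior} is $K$ times the image of a Gaussian variable of variance $c_0$ under a map $z\mapsto z+\vartheta(z)/K$, where $\vartheta$ has bounded derivatives of all orders. Each derivative of the density of this image is bounded in $L^1$. So the $j$th Fourier coefficient of the phase modulo $2\pi$ is $O((K|j|)^{-k})$ for every $k$ and every $j\neq0$.

Let $p_y$ be the density of $\mathcal N(y,1)$, let $\bar p=\int p_y\,\nu(dy)$, and put
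\[
Q(y,y')=\int\frac{p_yp_{y'}}{\bar p}-1=\int\frac{(p_y-\bar p)(p_{y'}-\bar p)}{\bar p}.
\]
This kernel has $\nu$-mean zero in each variable. Jensen's inequality gives $\bar p\ge e^{-a_1^2/2}p_0$, so $|Q|\le\kappa:=Ca_1^2$ on $[-a_1,a_1]^2$. By Lemma \ref{lem:scales}, $a^2N\delta\sqrt{Nh}=1$. Hence
\begin{equation}\label{eq:weak}
\kappa\,(1+b\sqrt m)\le CK^{-4\gamma}.
\end{equation}

\emph{II. Reduction to two clocks.}
The information is at most the mean Kullback--Leibler divergence of the law of $Y$ given $(\sigma,B)$ from $\bar p^{\otimes N}$. Split the sample into at most $1+1/h$ runs of at most $m$ observations. By the chain rule and convexity, it suffices to bound by a constant the divergence of one run of length $m$, averaged over $B$, for fixed $\sigma$ and a fixed starting time $t_0\ge0$.

Denote by $\tau_1<\tau_2<\cdots$ the Poisson points after $t_0$. Let $\mathcal A$ be the event that no interval of length $\delta_1$ contains more than $n_*=(1+b)\log^2N$ of the first $m$ points. It holds w.o.p. Given the clock, the divergence is at most $m\kappa$, so by convexity we may condition on $\mathcal A$ at negligible cost. We then use $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality in $B$. It remains to prove
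\begin{equation}\label{eq:second}
\E\Big[\one_{\mathcal A}\one_{\mathcal A'}\prod_{i\le m}(1+Q_i)\Big]\le C,\qquad Q_i=Q\big(r_\sigma(B_{\tau_i}),r_\sigma(B_{\tau'_i})\big),
\end{equation}
where $(\tau',\mathcal A')$ is an independent copy of $(\tau,\mathcal A)$.

\emph{III. Averaging over the covariate.}
Fix both clocks, on $\mathcal A\cap\mathcal A'$, and merge them into one sequence starting from $t_0$. Call a gap of this sequence \emph{short} if its length is at most $\delta_1$. An index $i\le m$ is
\begin{itemize}
\item \emph{tied} if $|\tau_i-\tau'_i|\le\delta_1$;
\item \emph{free} if one of $\tau_i,\tau'_i$ is adjacent to no short gap;
\item \emph{crowded} otherwise.
\end{itemize}
Let $\mathsf T$ and $\mathsf C$ count the tied and the crowded indices.

For a free index, the value of $G$ at the isolated point is independent of $\bar B^{\delta_1}$ and of the values of $G$ at all the other points. By Part I, integrating it out replaces $1+Q_i$ by $1$ plus a negligible term. All factors are positive, so removing the free ones costs at most a factor $2$.

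Let $P_i$ be the product of the remaining factors up to index $i$. For a tied index, $\E P_i\le(1+\kappa)\E P_{i-1}$. For a crowded index, let $t=\max(\tau_i,\tau'_i)$, and delete from $P_{i-1}$ the factors that involve a time in $(t-\delta_1,t]$. Call the result $\tilde P$. At most $2n_*$ factors are deleted, and $\kappa n_*\to0$ by \eqref{eq:weak}, so
\[
|P_{i-1}-\tilde P|\le C\kappa n_*P_{i-1}.
\]
The variable $G_t$ is independent of everything else that enters $Q_i\tilde P$. Hence $|\E[Q_i\tilde P]|$ is a negligible multiple of $\E\tilde P$, and $\E P_i\le(1+C\kappa^2n_*)\E P_{i-1}$. The mean over $B$ of the product in \eqref{eq:second} is thus at most
\[
2\exp\big(\kappa\mathsf T+C\kappa^2n_*\mathsf C\big).
\]

\emph{IV. Averaging over the clocks.}
The sequence $N(\tau_i-\tau'_i)$ is a random walk with Laplace steps, whose $j$-step density is at most $Cj^{-1/2}$. Expanding the product and using the Markov property, as in Khasminskii's lemma, we get
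\[
\E\,e^{2\kappa\mathsf T}=\E\prod_{i\le m}\big(1+(e^{2\kappa}-1)\one\{i\text{ is tied}\}\big)\le\sum_{j\ge0}(C\kappa b\sqrt m)^j\le2 .
\]

Next, condition on the labels that say to which clock each merged point belongs. The gaps remain independent, and each is short with probability at most $2b$. A crowded index is not tied, so two distinct gaps among the at most four adjacent to its points must be short. This event has probability at most $C\min(1,b^2)$. Each gap is adjacent to two points, so these events split into five independent classes. By H\"older's inequality,
\[
\log\E\,e^{2C\kappa^2n_*\mathsf C}\le C'\kappa^2n_*m\min(1,b^2)\le2C'\kappa^2b^2m\log^2N,
\]
which tends to zero by \eqref{eq:weak}. The Cauchy--Schwarz inequality gives \eqref{eq:second}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{I. Upper bound.}
The loss of $\hat r$ is at most $4$, so we may work on the events of overwhelming probability obtained above. Suppose that $I^+$ extends an interval $I$ on the right by a length at most $b\le|I|$, and that a function $\Phi$ varies by at most $\omega$ over distances up to $b$. Then
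\begin{equation}\label{eq:extend}
\int_{I^+}\Phi^2\le3\int_I\Phi^2+2b\omega^2 .
\end{equation}

Apply Proposition \ref{prop:sep} to $(\theta_0,\hat\theta)$, and let $f(t)=r_0(B_t)$. Move the right end of each interval $I_j+\hat\psi_j$, except the last, to the left end of the next one. Each end moves by at most $w_1$, and we obtain a partition $(I'_j)$ of an interval $[0,t^*]$. By \eqref{eq:mod}, \eqref{eq:extend} and the bound $w_1^{1+2s}/h\le K^6a^2$,
\[
E_0:=\sum_j\int_{I'_j}\big(f(t+u_j)-\hat r(B_t)\big)^2dt\lesssim\frac{\mathcal D_1^2+\mathcal D_2^2}{\delta}+K^{O(1)}a^2 .
\]

We remove the shifts in a bounded number of steps. Group the $I'_j$ into nested intervals of level $k=0,1,\dots$, each made of $K^k$ consecutive $I'_j$, the last one possibly of fewer. For such an interval $I$, let $u_I$ be the point closest to $0$ in the convex hull of its shifts $u_j$. Put
\[
E_k=\sum_{I\text{ of level }k}\int_I\big(f(t+u_I)-\hat r(B_t)\big)^2dt .
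\]
After at most $1+1/\eta$ levels, only $[0,t^*]$ remains. Its shift is zero, because $u_0=0$.

At an earlier level, $x=K^kh$ lies in $[h,1]$, and there are at most $2/x$ intervals. If $\tilde I$ is the parent of $I$, then $u_{\tilde I}$ lies between $0$ and $u_I$. By \eqref{eq:chron} and the definition of the $u_j$,
\[
|u_{\tilde I}-u_I|\le K^4\max\big(w_0,\sqrt{x/N}\big).
\]
Since $r_0$ is deterministic, Proposition \ref{prop:shift} applies and gives
\[
E_{k+1}\lesssim E_k+\frac{K^{12}}{x}\max\big(w_0,\sqrt{x/N}\big)^{1+2s}\le E_k+K^{12}\max\Big(\frac{w_0^{1+2s}}{h},\,N^{-1/2-s}\Big).
\]
Here we used that a power of $x$ is largest at an end of $[h,1]$. By Lemma \ref{lem:scales}, the last maximum is at most $a^2$. Iterating, we find
\[
\int_0^{t^*}(r_0-\hat r)^2(B_t)\,dt\lesssim E_0+K^{O(1)}a^2 .
\]

We have $1-t^*\le T_2+2N^{-1/2}\log N$. By \eqref{eq:extend} and Lemma \ref{lem:scales}, the same bound therefore holds on $[0,1]$. Along the path, $|r-r_0|\le3a$. Taking expectations and using Proposition \ref{prop:fit}, we see that the risk is $\lesssim K^{O(1)}a^2$. This proves (i).

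\emph{II. Lower bound.}
Use the prior \eqref{eq:prior}. A variable with at most $e^{1/h}$ values adds at most $1/h$ to the information. By Proposition \ref{prop:info} and \eqref{eq:easy}, in each situation of (ii) the data carry information at most $C/h$ about $\sigma$. Let $\iota_k$ be the information that they carry about $\sigma_k$. The bits are independent, so $\sum_k\iota_k\le C/h$, and the average of the $\iota_k$ is $O(1/K)$.

On $[kh_1,(k+1)h_1]$, the function $r_\sigma$ depends only on $\sigma_k$. Let $V_k$ be the integral of the squared difference of its two versions against the occupation measure of $(B_t)_{0\le t\le1}$. The two versions are opposite on the middle third, so $\E V_k\ge ca_1^2h_1$. For $0<t<t'$, the density of $(B_t,B_{t'})$ is at most $Ct^{-H}(t'-t)^{-H}$, so $\E V_k^2\le Ca_1^4h_1^2$.

Let $\pi_k=|2\PP(\sigma_k=1\mid\text{data})-1|$. The posterior loss of any estimator on the $k$th interval is at least $\frac14(1-\pi_k^2)V_k$. Pinsker's inequality gives $\E\pi_k^2\le2\iota_k$. By the Cauchy--Schwarz inequality, the Bayes risk is at least
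\[
a_1^2h_1\sum_k\big(c-C\sqrt{\iota_k}\big)\ge c\,a_1^2\ge c\,N^{-2\alpha\gamma-4\gamma\eta}.
\]
Since $\eta$ is arbitrary, this proves (ii). Together with (i), it gives $R_N=N^{-2\alpha\gamma+o(1)}$.
\end{proof}

Table \ref{tab} lists the exponent for some values of the parameters.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|c}
\hline
$\gamma$&$H=1/4$&$H=1/2$&$H=3/4$&$2\gamma/(2\gamma+1)$\\\hline
$1/4$&$3/20$&$1/4$&$9/28$&$1/3$\\
$1/2$&$3/11$&$3/7$&$1/2$&$1/2$\\
$1$&$6/13$&$2/3$&$2/3$&$2/3$\\\hline
\end{tabular}
\caption{The exponent $2\alpha\gamma$ of the minimax risk without dates, beside the classical exponent.}\label{tab}
\end{table}

\begin{rem}
The theorem does not identify the factor $N^{o(1)}$. The estimator uses $H$ and $\gamma$, and it searches an exponentially large set of candidates. Long-memory errors such as those of \citet{roa2026}, other laws for the gaps, and smoothness $\gamma>1$ are not covered.
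\end{rem}

\end{document}
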